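# Weak Convergence of Markovian Sliced Wasserstein Distances: A Proof by One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markovian sliced Wasserstein (MSW) distance of Nguyen, Ren and Ho averages one-dimensional Wasserstein costs along a Markov chain of directions. Their main result says that, under a full-support assumption, MSW is a metric that characterizes weak convergence. Earlier proofs of such results extract subsequences or first bound the moments of the whole sequence. We give a proof that does neither. The projected distance is Lipschitz in the direction, with a constant controlled by its own maximum, and a finite cover of the sphere lets us solve for that maximum. The resulting inequality yields weak convergence, convergence of moments, and the identity axiom. It also covers singular laws of directions and input-aware chains. Finally, counterexamples show that the original statements need two qualifications: the converse requires convergence of $p$-th moments, and the triangle inequality can fail when the chain depends on the inputs.

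## 1 Introduction

The sliced Wasserstein (SW) distance compares two probability measures through their projections onto a uniformly random line. Nguyen, Ren and Ho [7] draw the directions from a Markov chain instead, which gives the Markovian sliced Wasserstein (MSW) distance. Assuming that one step of the chain has full support, they state that MSW is a metric [7, Theorem 1] and that convergence in MSW is equivalent to weak convergence [7, Theorem 2]. Most of the work lies in showing that convergence in MSW implies weak convergence.

The obstacle is that a small average over directions need not be small in every direction. One remedy, used in [6, 7], passes to a subsequence that converges in almost every direction, smooths with a Gaussian kernel, and recovers the full sequence by contradiction. A second first proves tightness or a uniform moment bound, and then applies compactness [5, 12] or equicontinuity [1, 8].

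We show that these preliminary stages can be dropped. Let $M$ be the largest projected distance between $\nu$ and a fixed measure $\mu$, and let $R$ be the $p$-th root of the $p$-th moment of $\mu$. The projected distance is $(2R+M)$-Lipschitz in the direction, whatever $\nu$ is. Covering the sphere by sets of diameter $\varepsilon$ therefore gives
$$M\le C_\varepsilon\,\mathrm{MSW}+\varepsilon(2R+M),$$
and the term $\varepsilon M$ moves to the left. This last device is borrowed from the usual estimate of an operator norm on a net [9, Lemma 4.4.1].

**Contribution.** The paper does two things.

1. We derive the weak convergence theorem from the inequality above, and the identity axiom follows as a special case. Beyond basic measure theory, the hard implication uses only the triangle inequality for $W_p$ on the line, a finite cover of the sphere, and Fourier inversion for smooth test functions.

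2. We determine the range of validity of the statements. In [7], weak convergence is defined by bounded continuous test functions. With that meaning we prove the forward implication in full, but the converse is false. We prove that the converse holds for exactly those sequences whose $p$-th moments converge. We also show that the deterministic input-aware MSW violates the triangle inequality.

**Organization.** Section 2 recalls the distances and three textbook facts. Section 3 states the results, and Section 4 concludes. Appendix A compares the argument with earlier ones, and Appendix B contains all proofs.

**Notation.** Throughout, $1\le p<\infty$. The Euclidean and $\ell_p$ norms are $\|\cdot\|$ and $\|\cdot\|_p$, the standard basis is $e_1,\dots,e_d$, and $\mathcal U$ is the uniform law on $\mathbb S^{d-1}$. We set $R(\mu)=(\int\|x\|^p\,d\mu)^{1/p}$, and $\mathcal P_p(\mathbb R^d)$ consists of the probability measures with $R(\mu)<\infty$. If $X\sim\mu$, then $\theta\sharp\mu$ is the law of $\theta^\top X$. A measure on the sphere has *full support* if every nonempty open set has positive mass.

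## 2 Background

**Wasserstein distance.** For $\mu,\nu\in\mathcal P_p(\mathbb R^d)$, let $W_p^p(\nu,\mu)$ be the infimum of $\mathbb E\|Y-X\|_p^p$ over all couplings of $Y\sim\nu$ and $X\sim\mu$.

**Max sliced Wasserstein distance.** Following [4], put
$$\text{Max-SW}_p(\nu,\mu)=\sup_{\theta\in\mathbb S^{d-1}}W_p(\theta\sharp\nu,\theta\sharp\mu).$$

**Markovian sliced Wasserstein distance.** Let $\theta_1,\dots,\theta_T$ be a Markov chain on $\mathbb S^{d-1}$ with prior $\sigma_1$ and transitions $\sigma_t(\cdot\mid\theta_{t-1})$. Let $\bar\sigma$ be the average of its $T$ marginal laws. The definition in [7] reads
$$\mathrm{MSW}_{p,T}^p(\nu,\mu)=\mathbb E\Big[\frac1T\sum_{t=1}^TW_p^p(\theta_t\sharp\nu,\theta_t\sharp\mu)\Big]=\int W_p^p(\theta\sharp\nu,\theta\sharp\mu)\,d\bar\sigma(\theta).\tag{1}$$
Projecting a coupling and using $|\theta^\top x|\le\sqrt d\,\|x\|_p$ gives
$$\mathrm{MSW}_{p,T}\le\text{Max-SW}_p\le\sqrt d\,W_p<\infty.\tag{2}$$

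We call the chain *fixed* if its law does not depend on $(\nu,\mu)$. The orthogonal-based chain of [7] is fixed. The two *input-aware* chains of [7] are not. Both normalize the vector
$$\theta_{t-1}+\eta\,\nabla_\theta W_p(\theta\sharp\nu,\theta\sharp\mu)\big|_{\theta=\theta_{t-1}},\qquad \eta>0.$$
The deterministic chain takes the result as $\theta_t$. The other uses it as the location $m$ of a von Mises–Fisher (vMF) transition, whose density with respect to $\mathcal U$ is proportional to $e^{\kappa m^\top\theta}$.

**Weak convergence.** We write $\mu_k\rightharpoonup\mu$ if $\int f\,d\mu_k\to\int f\,d\mu$ for all bounded continuous $f$. As in [10, Definition 6.8], $\mu_k$ converges to $\mu$ *weakly in $\mathcal P_p(\mathbb R^d)$* if, in addition, $\int\|x\|_p^p\,d\mu_k\to\int\|x\|_p^p\,d\mu$.

**Standard facts.** We use three results, none of which concerns slicing.

- **F1.** $W_p$ is a metric on $\mathcal P_p(\mathbb R^d)$ [10, Chapter 6].
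- **F2.** Each $f\in C_c^\infty(\mathbb R^d)$ can be written as $f(x)=\int g(z)e^{iz^\top x}dz$ with $g$ a Schwartz function (Fourier inversion).
- **F3.** Weak convergence in $\mathcal P_p(\mathbb R^d)$ implies convergence in $W_p$ [10, Theorem 6.9].

F3 is needed only for the easy, converse implication.

## 3 Topological Properties of Markovian Sliced Wasserstein Distances

Section 3.1 gives the key inequality and the two theorems, numbered as in [7]. Section 3.2 shows that their hypotheses cannot simply be dropped.

### 3.1 Assumptions, Metricity, and Weak Convergence

**Assumptions.** The hypothesis of [7] is the following.

**A1.** *The prior has full support, or for some $t$ the transition $\sigma_t(\cdot\mid\theta)$ has full support for every $\theta$.*

To treat fixed and input-aware chains together, we work with a single condition.

**A1′.** *There is a measure $\rho$ of full support, independent of the inputs, such that $\bar\sigma\ge\rho$ for all inputs.*

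**Proposition 1.** *A1′ holds in each of the following cases:*

*(i) the chain is fixed and satisfies A1;*

*(ii) the prior has full support and is independent of the inputs, while the transitions are arbitrary;*

*(iii) some transition is vMF with a fixed concentration $\kappa\in[0,\infty)$ and an arbitrary location.*

See Appendix B.1 for the verification. Thus A1′ covers every fixed chain satisfying A1, as well as both input-aware constructions of [7].

**Connection to Max-SW.** Both theorems rest on a partial reversal of the first inequality in (2).

**Lemma 1.** *Assume A1′. For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon<\infty$, depending only on $\varepsilon$, $p$ and $\rho$, such that for all $\mu,\nu\in\mathcal P_p(\mathbb R^d)$,*
$$(1-\varepsilon)\,\text{Max-SW}_p(\nu,\mu)\le C_\varepsilon\,\mathrm{MSW}_{p,T}(\nu,\mu)+2\varepsilon R(\mu).$$

We prove the lemma in Appendix B.2. No moment of $\nu$ appears in it, so it applies directly to $\nu=\mu_k$ with no prior information about the sequence.

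**Theorem 1 (Metricity).** *Let $p\ge1$, $T\ge1$ and $d\ge1$. For a fixed chain satisfying A1, $\mathrm{MSW}_{p,T}$ is a metric on $\mathcal P_p(\mathbb R^d)$. For any chain satisfying A1′, $\mathrm{MSW}_{p,T}(\nu,\mu)=0$ if and only if $\nu=\mu$.*

**Theorem 2 (Weak Convergence).** *Let $p\ge1$, $T\ge1$ and $d\ge1$. Suppose the chain satisfies A1′, as every fixed chain satisfying A1 does. For $\mu_k,\mu\in\mathcal P_p(\mathbb R^d)$,*
$$\mathrm{MSW}_{p,T}(\mu_k,\mu)\to0\quad\Longleftrightarrow\quad\mu_k\to\mu\ \text{ weakly in }\mathcal P_p(\mathbb R^d).$$

Appendices B.3 and B.4 contain the two proofs. In particular, convergence in MSW always implies $\mu_k\rightharpoonup\mu$, and the two are equivalent for measures on a common compact set.

The proofs of Lemma 1 and the theorems see the chain only through $\bar\sigma$. They therefore apply to the burned and thinned MSW of [7] whenever the average of the retained marginals satisfies A1′.

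### 3.2 Necessity of the Qualifications

**Proposition 2.** *Let $p\ge1$.*

*(i) Under A1′, there is a sequence in $\mathcal P_p(\mathbb R^d)$ with $\mu_k\rightharpoonup\delta_0$ but $\mathrm{MSW}_{p,T}(\mu_k,\delta_0)\not\to0$.*

*(ii) For $d\ge2$, $T\ge2$ and $\eta>0$, the deterministic input-aware MSW with uniform prior violates the triangle inequality.*

*(iii) For $d\ge2$, there is an input-dependent chain that satisfies A1 for every pair of inputs, but for which convergence in MSW does not imply $\mu_k\rightharpoonup\mu$.*

The examples are in Appendix B.5 and play no role in the proofs of the theorems. By (i), the converse in [7, Theorem 2] must be read with moments included. By (ii), [7, Theorem 1] does not extend to all input-aware chains: its Minkowski argument needs the same $\bar\sigma$ for all three pairs of measures. By (iii), input-dependent chains need some uniformity such as A1′.

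## 4 Conclusion

The topological theory of MSW follows from one inequality between MSW and Max-SW, obtained by bounding the Lipschitz constant of the projected distance in terms of its own maximum. The argument needs no subsequence and no preliminary moment bound. It asks only that the law of the directions dominate a fixed measure of full support.

---

# Supplement to "Weak Convergence of Markovian Sliced Wasserstein Distances: A Proof by One Inequality"

## A Discussions on Related Works

**Proofs by smoothing.** The proof in [7], adapted from [6], extracts a subsequence whose projections converge in almost every direction. It continues with Gaussian smoothing, dominated convergence, and a second extraction using the Lévy–Prokhorov metric. It also passes from almost every direction, under the law of the chain, to Lebesgue-almost every frequency. That step needs further justification for a singular law, such as one carried by a countable dense set, which A1 allows. Lemma 1 treats all laws of full support alike.

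**Proofs by compactness.** For uniform directions, Kitagawa and Takatsu [5] obtain tightness from a basis of good directions and then identify a subsequential limit. A brief version for $p=2$ appears in [12, Appendix A.2]. It combines a moment identity that comes from rotation invariance with Prokhorov's theorem, lower semicontinuity of transport costs, Fatou's lemma, and the identity axiom for SW. Our forward implication uses none of these, and it gives the identity axiom as a consequence.

**Proofs by equicontinuity.** The closest argument is that of Bayraktar and Guo [1, Theorem 2.1(i)], also for uniform directions. The coupling behind our inequality (4) is the one in their Proposition 2.1, which gives the Lipschitz constant $R(\mu)+R(\mu_k)$. To control $R(\mu_k)$, they pass to almost everywhere convergence, select finitely many good directions, and deduce uniform integrability. Equicontinuity and Lévy's continuity theorem then give weak convergence.

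Tran and Nguyen [8, Section 3.2] pass through the max-sliced distance, as we do, using directional continuity together with a uniform moment bound for the sequence. Zighem [11, Proposition 3.7] compares sliced and max-sliced distances on a spherical cap. His measures lie in the unit ball, where the Lipschitz constant is at most $2$ from the outset.

**What is new here.** Our contribution is to use the constant $2R(\mu)+M$ and absorb $M$, as in [9]. This removes the moment-bounding stage and replaces the equicontinuity argument by an inequality valid for every pair of measures. We are not aware of an earlier proof that does so.

The final passage from projections to weak convergence is the classical Fourier argument of Cramér and Wold [3]; see [2] for quantitative versions. We write it out because, with a bound uniform in the direction, it does not need Lévy's theorem. The example in Proposition 2(i) is the standard one of escaping mass, also used in [8, Appendix C.2].

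## B Proofs

### B.1 Proof of Proposition 1

**(i)** Some $\theta_t$ has a law of full support. This is immediate if the prior has full support. Otherwise, for the transition given by A1 and any nonempty open $U$, we have $\mathbb P(\theta_t\in U)=\mathbb E\,\sigma_t(U\mid\theta_{t-1})>0$. Take $\rho=\bar\sigma$.

**(ii)** Take $\rho=\sigma_1/T$.

**(iii)** Since $e^{-\kappa}\le e^{\kappa m^\top\theta}\le e^{\kappa}$, the vMF density is at least $e^{-2\kappa}$ for every location $m$. Take $\rho=e^{-2\kappa}\mathcal U/T$. ∎

### B.2 Proof of Lemma 1

Let $X\sim\mu$ and $Y\sim\nu$. Write $w(\theta)=W_p(\theta\sharp\nu,\theta\sharp\mu)$, $M=\sup w$, and $R=R(\mu)$. By (2), $M$ is finite.

The $L^p$ norm of a real random variable is the $W_p$ distance from its law to $\delta_0$. Hence F1 gives
$$\big|\,\|u^\top Y\|_{L^p}-\|u^\top X\|_{L^p}\big|\le M\qquad\text{for all }u\in\mathbb S^{d-1}.\tag{3}$$

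Given $\alpha,\theta\in\mathbb S^{d-1}$, write $\alpha-\theta=ru$ with $r=\|\alpha-\theta\|$ and $u\in\mathbb S^{d-1}$. Apply F1 with the couplings $(\alpha^\top Y,\theta^\top Y)$ and $(\theta^\top X,\alpha^\top X)$, and then use (3) and $\|u^\top X\|_{L^p}\le R$:
$$w(\alpha)\le r\|u^\top Y\|_{L^p}+w(\theta)+r\|u^\top X\|_{L^p}\le w(\theta)+r(2R+M).\tag{4}$$
In particular $w$ is continuous, so the integral in (1) is well defined.

Cover the sphere by finitely many nonempty open sets of diameter at most $\varepsilon$, and let $a>0$ be the least of their $\rho$-masses. For each set $U$ of the cover, A1′ and (1) give
$$a\inf_U w^p\le\int w^p\,d\rho\le\mathrm{MSW}_{p,T}^p(\nu,\mu).$$
For a given $\alpha$, choose $U\ni\alpha$ and take the infimum over $\theta\in U$ in (4). Then take the supremum over $\alpha$:
$$M\le a^{-1/p}\,\mathrm{MSW}_{p,T}(\nu,\mu)+\varepsilon(2R+M).$$
Subtracting $\varepsilon M$ proves the lemma with $C_\varepsilon=a^{-1/p}$. ∎

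### B.3 Proof of Theorem 1

Clearly $\mathrm{MSW}_{p,T}(\mu,\mu)=0$. If $\mathrm{MSW}_{p,T}(\nu,\mu)=0$, then Theorem 2 applied to the constant sequence $\mu_k=\nu$ gives $\nu=\mu$. (The proof of Theorem 2 does not use Theorem 1.)

For a fixed chain, (1) expresses MSW as the $L^p(\bar\sigma)$ norm of $\theta\mapsto W_p(\theta\sharp\nu,\theta\sharp\mu)$, with the same $\bar\sigma$ for all inputs. Non-negativity, symmetry and the triangle inequality follow from F1 and Minkowski's inequality. ∎

### B.4 Proof of Theorem 2

If $\mu_k\to\mu$ weakly in $\mathcal P_p(\mathbb R^d)$, then $\mathrm{MSW}_{p,T}(\mu_k,\mu)\to0$ by F3 and (2).

Now suppose $\mathrm{MSW}_{p,T}(\mu_k,\mu)\to0$, and put $M_k=\text{Max-SW}_p(\mu_k,\mu)$. Lemma 1 gives $\limsup_kM_k\le2\varepsilon R(\mu)/(1-\varepsilon)$ for every $\varepsilon\in(0,1)$. Hence $M_k\to0$.

*Moments.* By (3) with $\nu=\mu_k$ and $u=e_j$, we have $\int|x_j|^p\,d\mu_k\to\int|x_j|^p\,d\mu$. Sum over $j=1,\dots,d$.

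*Test functions.* Let $z=r\theta$ with $r\ge0$ and $\theta\in\mathbb S^{d-1}$. Every coupling $(A,B)$ of $\theta\sharp\mu_k$ and $\theta\sharp\mu$ satisfies $|\mathbb Ee^{irA}-\mathbb Ee^{irB}|\le r\|A-B\|_{L^p}$. Therefore $|\int e^{iz^\top x}\,d(\mu_k-\mu)(x)|\le\|z\|M_k$. For $f\in C_c^\infty(\mathbb R^d)$, F2 and Fubini's theorem now give
$$\Big|\int f\,d(\mu_k-\mu)\Big|\le M_k\int\|z\|\,|g(z)|\,dz\longrightarrow0.$$

The passage to bounded continuous $f$ is routine. Uniform approximation extends the convergence to $C_c(\mathbb R^d)$. For $\chi\in C_c(\mathbb R^d)$ with $0\le\chi\le1$, applying it to $f\chi$ and to $\chi$ gives
$$\limsup_k\Big|\int f\,d(\mu_k-\mu)\Big|\le2\|f\|_\infty\int(1-\chi)\,d\mu.$$
The right side tends to $0$ as $\chi\uparrow1$, so $\mu_k\rightharpoonup\mu$. ∎

### B.5 Proof of Proposition 2

**(i)** Let $\mu_k=(1-\frac1k)\delta_0+\frac1k\delta_{ke_1}$. Then $\mu_k\rightharpoonup\delta_0$, but
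$$\mathrm{MSW}_{p,T}^p(\mu_k,\delta_0)\ge k^{p-1}\int|\theta^\top e_1|^p\,d\rho(\theta)\ge\int|\theta^\top e_1|^p\,d\rho(\theta)>0.$$

**(ii)** Take the inputs $\delta_x$ and $\delta_{x+se_1}$ with $s>0$. The projected distance is $s|\theta^\top e_1|$, with gradient $s\,\mathrm{sign}(\theta^\top e_1)\,e_1$ wherever $\theta^\top e_1\ne0$. Put $c_t=|\theta_t^\top e_1|$. Almost surely $c_1\in(0,1)$, and the update gives
$$c_{t+1}=\Big(1+\frac{1-c_t^2}{(c_t+\eta s)^2}\Big)^{-1/2}\in(0,1).$$
The right side is strictly increasing in both $c_t$ and $s$. By induction, for a given $\theta_1$, each $c_t$ with $t\ge2$ is strictly increasing in $s$. Hence $\mathrm{MSW}_{p,T}(\delta_x,\delta_{x+se_1})=sG(s)$, where $G(s)=(\frac1T\sum_t\mathbb E\,c_t^p)^{1/p}$ is strictly increasing and independent of $x$. It follows that
$$\mathrm{MSW}_{p,T}(\delta_0,\delta_{2e_1})=2G(2)>2G(1)=\mathrm{MSW}_{p,T}(\delta_0,\delta_{e_1})+\mathrm{MSW}_{p,T}(\delta_{e_1},\delta_{2e_1}).$$

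**(iii)** Let $T=1$. For the pair $(\delta_{ke_1},\delta_0)$ with $k\in\{1,2,\dots\}$, use the prior $(1-k^{-2p})\delta_{e_2}+k^{-2p}\mathcal U$. For all other pairs, use $\mathcal U$. Each of these priors has full support. However, $\mathrm{MSW}_{p,1}(\delta_{ke_1},\delta_0)\le1/k\to0$, while $\delta_{ke_1}$ does not converge weakly to $\delta_0$. ∎
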